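# Exact $k$-Means Clustering of Random Data: Trading Derivatives for Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from $n$ points in $\mathbf R^d$ to their nearest centers. We study how the time needed to solve it exactly depends on the smoothness of the distribution of the data. Let $k$, $d$ and $s$ be constants, and let the points be drawn independently from densities on the unit cube with $s\ge1$ bounded derivatives. No separation between clusters is assumed.

We prove two results. First, a global optimum can be found with high probability in expected time $O(n+n^{Ckd/s})$ on a real RAM, where $C$ is an absolute constant. The method uses polylogarithmically many stages of the kd-tree filtering algorithm. Second, for $k,d\ge4$ and a large enough constant bound on the derivatives, an exponent of $\Omega(kd/(s+d))$ is necessary, provided that randomized algorithms need time $N^{\Omega(q)}$ to detect a $q$-clique in an $N$-vertex graph. Under this hypothesis the best exponent is $\Theta(1+kd/s)$ whenever $k,d\ge4$ and $s\ge d$.

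## 1 Introduction

Clustering by $k$-means is a basic tool in vector quantization, image analysis and statistics. The input is a set of $n$ points in $\mathbf R^d$, and the goal is to place $k$ *centers* so that the sum of squared distances from the points to their nearest centers is as small as possible. In many applications $k$ and $d$ are small and $n$ is very large.

Inaba, Katoh and Imai [15] solve the problem exactly in time $O(n^{kd+1})$. Bai, Fomin and Xu [5] recently improved this in the plane. For $d\ge3$ they showed that an exponent $o(kd)$ would give an $N^{o(q)}$-time algorithm for finding $q$-cliques. So in practice one settles for an approximation [14], or for a local optimum found by Lloyd's algorithm, which has polynomial smoothed complexity [3].

A stage of Lloyd's algorithm can be carried out by *filtering* the centers through a kd-tree built on the data [2, 16, 17]. Kanungo, Mount, Netanyahu, Piatko, Silverman and Wu [16] argued that its running time should be analyzed in terms of the distribution of the data. Their bound improves with the separation between clusters, and it assumes that the centers are already near the cluster means. Their experiments suggested that separation is not the whole explanation.

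Fast exact methods have likewise relied on pronounced clusters, in the form of separation [4] or stability under perturbation [1, 11]. Experiments with exact solvers also show the effort growing as the clusters merge [19]. This raises the question of what governs the complexity of $k$-means on random data that need not be clustered at all.

In this paper we show that one answer is smoothness. Fix $k$, $d$ and $s$, and suppose the points are independent, with densities on the unit cube that have $s$ bounded derivatives. We give an algorithm that finds a global optimum with high probability in expected time $O(n+n^{O(kd/s)})$. The densities are unknown and may differ from point to point. A variant that is correct on every input has expected time $n^{O(d^2+kd/s)}$.

For $k,d\ge4$ we also prove a lower bound of $\Omega(kd/(s+d))$ on the exponent. It assumes that the exponent of $q$-clique detection is linear in $q$, and it applies once the constant bounding the derivatives is large enough. For $s\ge d$ it matches the first algorithm up to an absolute constant factor in the exponent. Under these assumptions, the number of derivatives needed for linear time is proportional to $kd$, the number of unknown coordinates. Moreover, for fixed $d$ and $s$ the exponent grows linearly in $k$, as it does in the worst case.

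Both results turn on distributions whose expected cost has a long, flat valley. For example, a spherically symmetric cluster can be cut in two equally well in every direction. The classical asymptotic theory [18] excludes such distributions by assuming a unique, nondegenerate optimum. Our algorithm has to find the best place in the valley, although that place may be decided by sampling noise. Our lower bound hides a clique problem in such a valley, using very little probability mass.

We describe the algorithm in Section 2 and analyze it in Section 3. Section 4 contains the lower bound. The results are asymptotic, and the constants are too large for the algorithm to be practical as it stands.

## 2 The Search Algorithm

Let $Q=[0,1]^d$. A density on $Q$ is *$(s,\Lambda)$-smooth* if it belongs to $C^s(Q)$ and its partial derivatives of orders $0,\dots,s$ are at most $\Lambda$ in absolute value. The data $X=(x_1,\dots,x_n)$ are independent points with $(s,\Lambda)$-smooth densities $f_1,\dots,f_n$.

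We treat $k\ge2$, $d\ge1$, $s\ge1$ and $\Lambda$ as constants known to the algorithm, and we assume that $n$ is sufficiently large. Asymptotic notation *in an exponent* hides only absolute constants. Elsewhere it may hide dependence on $k,d,s,\Lambda$, and so may the degree in $\mathrm{poly}(n)$. We use a real RAM with square roots, in which the floor function serves only to produce $O(\log n)$-bit indices. Put
$$D=kd,\qquad m=\lceil n^{1/(2s)}\rceil,$$
and let $L$ be the least power of two that is at least $\ln^2 n$.

A *configuration* is a tuple $y=(y_1,\dots,y_k)\in Q^k$. Its cost is
$$\Phi(y)=\sum_{x\in X}\min_j|x-y_j|^2 .$$
The minimum cost over all choices of centers is attained in $Q^k$ and is denoted by $\Phi^*$. We write $\|y-z\|=\max_j|y_j-z_j|$, and $V_j(y)$ for the Voronoi cell of $y_j$ within $Q$. A configuration is *$\beta$-separated* if its centers are at least $\beta$ apart. The constant $\beta>0$ will be fixed in Lemma 2. A *box* is a closed dyadic cube in $Q^k=[0,1]^D$.

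**Stages.** A *stage at $z$* computes the number and the vector sum of the data points nearest to each $z_j$. Ties are broken arbitrarily. We implement stages with the filtering algorithm [16]. Our kd-tree halves the coordinates cyclically until the cells are cubes of side $\Theta(n^{-1/d})$. Each node stores the number and sum of its points, and the tree is built by bucketing in $O(n)$ time. Filtering looks below a node only if its cell meets the bisector of two centers.

**A density estimate.** Let $\varphi_\nu$, $\nu\in\mathbf N^d$, be the orthonormal products of Legendre polynomials on $Q$. Put $\omega_\nu=\prod_i\min\{1,(2-\nu_i/m)_+\}$, and define
$$\mathcal K\phi=\sum_\nu\omega_\nu\langle\phi,\varphi_\nu\rangle\varphi_\nu,\qquad g=\sum_\nu\omega_\nu\Big(\sum_{x\in X}\varphi_\nu(x)\Big)\varphi_\nu .$$
The polynomial $g$ has degree $O(m)$, satisfies $|g|\le\mathrm{poly}(n)$ on $Q$, and estimates $f=\sum_if_i$.

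The de la Vallée Poussin operator $\mathcal K$ is a self-adjoint contraction of $L^2(Q)$. We need two classical facts about it:
$$\|\mathcal K\phi\|_\infty=O(\|\phi\|_\infty),\qquad \|f-\mathcal Kf\|_\infty=O(nm^{-s})=O(\sqrt n). \tag{1}$$
The first holds because the first-order Cesàro means of Legendre series are uniformly bounded in the supremum norm (see [9, Chapter 2], applied to zonal functions on the 2-sphere). Each factor of $\mathcal K$ is twice one such mean minus another. The second follows from the first, since $\mathcal K$ fixes polynomials of degree at most $m$, and by Jackson's theorem [21] such a polynomial approximates $f_i$ uniformly within $O(m^{-s})$.

**A local model.** Fix a configuration $z$, and let $j(x)$ be the index of its center nearest to $x$. For another configuration $y$, define
$$\ell^y_{jl}(x)=|x-y_j|^2-|x-y_l|^2,\qquad h_y(x)=\max_l\ell^y_{j(x)l}(x).$$
Each $\ell^y_{jl}$ is affine in $x$. The number $h_y(x)$ is what $x$ saves by changing clusters after the centers have moved to $y$. Thus
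$$\Phi(y)=A(y)-H(y),\qquad A(y)=\sum_{x\in X}|x-y_{j(x)}|^2,\qquad H(y)=\sum_{x\in X}h_y(x).$$
Once $\sum|x|^2$ is known, one stage at $z$ determines the quadratic function $A$. For a box $B$ with midpoint $z$, our model of $\Phi$ on $B$ is
$$\Psi_B(y)=A(y)-\int_Qh_y(x)g(x)\,dx .$$
Its error on a box of side $r$ will be at most half of
$$e(r)=Lr\sqrt{nr}.$$
The algorithm is shown in Fig. 1.

```
Search(X) {
    build the kd-tree and the polynomial g;
    r ← 1/L³;   S ← all boxes of side r;
    loop {
        delete from S each box whose midpoint is not β-separated;
        for each (B in S) {
            run a stage at the midpoint of B;
            v(B) ← the minimum of Ψ_B over B, to within e(r)/2;
        }
        delete from S each B with v(B) > min v + 2e(r);
        if (r < 2L/n) exit loop;
        replace each box of S by its 2^D children;   r ← r/2;
    }
    cut the boxes of S into boxes of side r/L²;
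    run a stage at the midpoint of each of these;
    return the centroids of the cheapest partition so obtained;
}
```
Figure 1: The Search Algorithm.

Subdividing with a tolerance that matches the random fluctuations is a familiar way to optimize a Brownian path [13]. Here the fluctuations sit on top of an unknown and much larger smooth term. The purpose of $g$ is to account for that term.

## 3 Data Sensitive Analysis

We first identify a property of the data that makes the algorithm correct. We then show that few boxes survive at each scale.

A *slab* of width $w\ge0$ is the closed region between two parallel hyperplanes at distance $w$. For a suitable constant $C_1$, call $X$ *regular* if the following hold.

- **(R1)** Every slab of width $w$ contains at most $C_1(nw+L)$ data points.
- **(R2)** Every $d$-simplex $S\subseteq Q$ that lies in a slab of width $w$ satisfies
$$\Big||X\cap S|-\int_Sg\Big|\le C_1\sqrt{L(nw+L)}.$$

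**Lemma 1** *The data are regular with probability $1-e^{-\Omega(L)}$. This remains true if $g$ is computed with uniform error at most 1.*

**Proof:** Choose $\zeta=1/\mathrm{poly}(n)$ so small that $\zeta f$ and $\zeta|g|$ are always at most 1. There is a fixed family of $\mathrm{poly}(n)$ pairs $S^-\subseteq S^+\subseteq Q$, with $\mathrm{vol}(S^+\setminus S^-)\le\zeta$, such that every simplex in $Q$ and every intersection of $Q$ with a slab lies between the members of some pair. To obtain it, round the defining parameters to a fine grid and take inner and outer parallel bodies.

Let $U$ be one of these sets, and let $\phi$ be $\mathbf 1_U$ or $\mathcal K\mathbf 1_U$. Then $\|\phi\|_\infty=O(1)$ and $\int\phi^2\le\mathrm{vol}\,U$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$\Big|\sum_{x\in X}\phi(x)-\int\phi f\Big|=O\Big(\sqrt{L(n\,\mathrm{vol}\,U+L)}\Big).$$
Take a union bound over the family. For $\phi=\mathcal K\mathbf 1_U$, the sum is $\int_Ug$ and the integral is $\int_U\mathcal Kf$. By (1), the latter differs from $\int_Uf$ by $O(\sqrt n\,\mathrm{vol}\,U)=O(\sqrt{n\,\mathrm{vol}\,U})$. A slab of width $w$ meets $Q$ in volume $O(w)$, so (R1) and (R2) follow. A uniform error of 1 in $g$ changes its integrals by at most 1. □

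The next lemma says that good configurations are not degenerate. Its second part uses the single-point move of Hartigan's method (see [20]).

**Lemma 2** *There is a constant $\beta>0$ such that the following hold for regular data.*

*(i) If $\Phi(c)\le\Phi^*+\beta n$, then $c$ is $2\beta$-separated and each of its clusters has at least $2\beta n$ points.*

*(ii) If $c$ is optimal and $x$ belongs to the cluster of $c_j$, then $|x-c_l|^2-|x-c_j|^2\ge\beta^2/n$ for all $l\ne j$.*

**Proof:** Put $w=1/(8kC_1)$, $\kappa=w^2/(4k)$ and $\beta=\kappa/(8d)$. The largest cluster has at least $n/k$ points. By (R1), at most $n/(2k)$ of them are within $w$ of their center in the first coordinate. So at least $n/(4k)$ lie beyond that distance on the same side. An additional center, displaced by $w$ toward that side, lowers the cost by at least $\kappa n$.

Now delete any original center $c_j$. Only $k$ centers remain, so the cost must rise by at least $\kappa n/2$. The rise is at most $d$ times the size of the cluster of $c_j$. It is also at most $2\sqrt d\,n|c_j-c_l|$ for each $l\ne j$. This proves (i).

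For (ii), the centers are the centroids of their clusters. Moving $x$ to cluster $l$, of size $n_l$, changes the cost by at most $\frac{n_l}{n_l+1}|x-c_l|^2-|x-c_j|^2$. This must be nonnegative. Finally, $|x-c_l|\ge|c_j-c_l|/2\ge\beta$. □

We will use the following observation repeatedly. Let $z$ be $\beta$-separated and let $t=\|y-z\|$. Then $|\ell^y_{jl}-\ell^z_{jl}|\le4\sqrt d\,t$ on $Q$, and hence
$$0\le h_y\le4\sqrt d\,t. \tag{2}$$
The gradient of $\ell^z_{jl}$ has length at least $2\beta$ for $j\ne l$. Therefore
$$V_j(z)\cap V_l(y)\text{ lies in a slab of width }O(t)\text{ whenever }j\ne l. \tag{3}$$

**Lemma 3** *Let $X$ be regular, and let $B$ be a box of side $r\in[L/n,1/L]$ with a $\beta$-separated midpoint. Then $|\Phi-\Psi_B|\le e(r)/2$ on $B$.*

**Proof:** Let $z$ be the midpoint, let $y\in B$, and put $U_u=\{x\in Q:h_y(x)>u\}$. By (2),
$$\Psi_B(y)-\Phi(y)=\int_0^{O(r)}\Big(|X\cap U_u|-\int_{U_u}g\Big)\,du .$$
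The centers of $y$ are distinct. Outside $O(1)$ hyperplanes, $U_u$ is the disjoint union of the polytopes $V_j(z)\cap V_l(y)\cap\{\ell^y_{jl}\ge u\}$ for $j\ne l$. Triangulate these into $O(1)$ simplices. By (3), each simplex lies in a slab of width $O(r)$.

Apply (R2) to the simplices, and (R1) to the exceptional hyperplanes and the hyperplanes of the facets. The integrand is $O(\sqrt{Lnr})$, so the error is $O(r\sqrt{Lnr})\le e(r)/2$. □

The main step is to count the boxes that contain nearly optimal configurations. Beier and Vöcking [7] used random perturbations to isolate the optimum of discrete problems. Closer to our setting, Chatterjee and Ray [8] bounded the covering numbers of nearly optimal solutions at a fixed resolution. We need a bound at every resolution down to about $1/n$.

**Lemma 4** (Isolation) *Let $R\in[L/n,1/L]$ be a power of two, and let $\delta=R\sqrt{nR}/L$. Call a box of side $R$ good if $X$ is regular and the box contains a configuration of cost at most $\Phi^*+\delta$. The expected number of good boxes is $O(1)$.*

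The idea is to pull the data slightly toward the centers given by the midpoint of a box. If the box was good, this creates a local optimum next to it. The pull is too weak to change the distribution of the data by much, and no data set has many such optima.

**Proof:** Put $\lambda=\sqrt{R/n}/L$. Then $\delta=\lambda nR$ and $\lambda\le R/L$. By Lemma 2, only boxes with a $\beta$-separated midpoint can be good. Fix such a box $B$, with midpoint $z$, and define $j(x)$, $h_y$, $A$ and $H$ relative to $z$.

*The perturbation.* The point $z_j$ is interior to the polytope $V_j(z)$. Write each $x\in V_j(z)$ as $z_j+u(b-z_j)$, where $b$ is on the boundary and $u\in[0,1]$. Define
$$Tx=x+\lambda\min\{1,(1-u)/R\}\,(z_j-x).$$
Call the set where $u>1-R$ the *rim*. It lies in $O(1)$ slabs of width $O(R)$.

Along each ray, $T$ replaces $u$ by $\phi(u)=u(1-\lambda\min\{1,(1-u)/R\})$. Hence $T$ maps each cell bijectively to itself and fixes its boundary. Its Jacobian is $J=(\phi(u)/u)^{d-1}\phi'(u)$, which is $1+O(\lambda)$ off the rim and $1+O(\lambda/R)$ on it.

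Let $\theta>0$ be a small constant, to be chosen below. Independently *freeze* each $x_i$ with probability $\min\{1,\theta/f_i(x_i)\}$. Let $X'$ be obtained by applying $T$ to all points that are not frozen. The frozen part of $f_i$ is $\min\{f_i,\theta\}$. So, as in Lemma 1, with probability $1-e^{-\Omega(L)}$,
$$\text{every slab of width }w\text{ contains }O(\theta nw+L)\text{ frozen points.} \tag{4}$$
This event does not depend on $B$. Until $\theta$ is chosen, hidden constants do not depend on it.

*The effect on the cost.* Primes will denote quantities computed from $X'$. Suppose that $X$ is regular, that (4) holds, and that $c\in B$ satisfies $\Phi(c)\le\Phi^*+\delta$. We claim that, for a large constant $C_2$,
$$\Phi'(y)>\Phi'(c)\quad\text{whenever}\quad C_2R\le\|y-z\|\le\beta/4. \tag{5}$$
Fix such a $y$. Put $t=\|y-z\|$ and $E=\Phi(y)-\Phi(c)$, so that $E\ge-\delta$.

Moving $c_j$ to the centroid of its cluster gains at most $\delta$. Therefore the sum of $x-c_j$ over this cluster has length at most $\sqrt{n\delta}\le nR$. By (3) and (R1), the partitions induced by $c$ and $z$ differ in $O(nR)$ points. Thus the clusters of $z$ have sizes $n_j\ge\beta n$, and the vectors $S_j=\sum_{j(x)=j}(x-z_j)$ have length $O(nR)$. We have
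$$A(y)-A(z)=\sum_j\big(n_j|y_j-z_j|^2-2S_j\cdot(y_j-z_j)\big),$$
and the same identity holds for $c$. Since $\Phi(c)\le A(c)$, it follows that
$$H(y)\ge\beta nt^2-O(nRt)-E.$$

Call a point *slow* if it is frozen or lies in the rim, and *fast* otherwise. By (2)–(4) and (R1), the slow points contribute $O(nt(R+\theta t))$ to $H(y)$. If $\theta$ is small and $C_2$ is large, then
$$\sum_{x\text{ fast}}h_y(x)\ge\beta nt^2/2-E. \tag{6}$$

Each point moves to $x'=(1-\lambda_x)x+\lambda_xz_j$, where $j=j(x)=j(x')$ and $0\le\lambda_x\le\lambda$. For fast points, $\lambda_x=\lambda$. If $l\ne j$, then $\ell^y_{jl}(z_j)\le(\beta/4)^2-(3\beta/4)^2=-\beta^2/2$. As $\ell^y_{jl}$ is affine,
$$h_y(x')\le\big(h_y(x)-\lambda_x\beta^2/2\big)_+ .$$
Put $\kappa=\lambda\beta^2/(8\sqrt d\,t)\le1$. No saving increases, and by (2) each fast point loses at least a fraction $\kappa$ of its saving. So (6) gives
$$H(y)-H'(y)\ge\kappa(\beta nt^2/2-E).$$

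Only $O(nR)$ points have $h_c(x)>0$, and $h_c$ is $O(1)$-Lipschitz within each cell. Hence $H(c)-H'(c)\le O(\lambda nR)$.

Finally, the perturbation changes $A(y)-A(c)$ by
$$2\sum_j(y_j-c_j)\cdot\sum_{j(x)=j}\lambda_x(x-z_j).$$
The inner sum differs from $\lambda S_j$ only through the $O(n(R+\theta))$ slow points. So this change is $O(\lambda nt(R+\theta))$ in absolute value. Adding the three effects,
$$\begin{aligned}\Phi'(y)-\Phi'(c)&\ge(1-\kappa)E+\kappa\beta nt^2/2-O(\lambda n(R+\theta t))\\&\ge\lambda n\Big(\frac{\beta^3t}{16\sqrt d}-O(R+\theta t)\Big).\end{aligned}$$
This is positive for small $\theta$ and large $C_2$. We fix these constants, and (5) is proved.

*Few boxes can hold an optimum.* Say that a data set *selects* $B$ if every minimizer of its cost over $\{y\in Q^k:\|y-z\|\le\beta/4\}$ lies within $C_2R$ of $z$. By (5), if $B$ is good and (4) holds, then $X'$ selects $B$.

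Suppose that one data set selects two boxes whose midpoints are within $\beta/8$. A minimizer for either neighborhood lies in the other, so it minimizes over both. The midpoints are therefore within $2C_2R$. Covering $Q^k$ by $O(1)$ sets of diameter $\beta/8$ shows that any data set selects $O(1)$ boxes.

*The effect on the distribution.* The points of $X'$ are independent. Their densities $f_i'$ satisfy
$$f_i'(Tx)-f_i(Tx)=\frac{(f_i(x)-\theta)_+}{J(x)}-(f_i(Tx)-\theta)_+ .$$
Since $f_i$ is Lipschitz, this is $O(\lambda)$ off the rim and $O(\lambda/R)$ on it. It vanishes unless $f_i(Tx)\ge\theta/2$. So we can write $f_i'=(1+\xi_i)f_i$, where, with expectations taken under $f_i$,
$$|\xi_i|=O(1/L),\qquad \mathbf E\xi_i=0,\qquad \mathbf E\xi_i^2=O(\lambda^2/R)=O(1/(nL^2)).$$
Let $p=\ln n$. Then $|p\xi_i|\le1$, and so $(1+\xi_i)^p\le1+p\xi_i+p^2\xi_i^2$. The likelihood ratio $\prod_i(1+\xi_i)$ thus has $p$th moment $O(1)$. Hölder's inequality gives
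$$\Pr(X'\text{ selects }B)=O\big(\Pr(X\text{ selects }B)^{1-1/p}\big).$$
There are at most $n^D$ boxes. By Hölder's inequality again, the sum of the right side over all of them is
$$O\Big(n^{D/p}\Big(\sum_B\Pr(X\text{ selects }B)\Big)^{1-1/p}\Big)=O(1).$$
The failure of (4) adds at most $n^De^{-\Omega(L)}$ to the expected number of good boxes. □

We can now state the upper bound.

**Theorem 1** *Fix $k,d,s,\Lambda$, and consider $n$ independent points with $(s,\Lambda)$-smooth densities on $[0,1]^d$. With probability $1-e^{-\Omega(\log^2n)}$, the search algorithm returns globally optimal $k$-means centers. The expected number of stages is $O((\log n)^{8kd})$, and the expected running time is*
$$O\big(n+n^{Ckd/s}\big),$$
*where $C$ is an absolute constant.*

Two remarks come before the proof. The algorithm is deterministic, and the probability is over the data alone. Also, the optimum in question is that of the given points, which are recovered in exactly an optimal partition. The running time is linear once $s\ge Ckd$.

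**Proof:** Suppose that $X$ is regular. By Lemma 3, $|v(B)-\min_B\Phi|\le e(r)$ for every evaluated box. Let $c^*$ be optimal. By Lemma 2(i), a box containing $c^*$ has a $\beta$-separated midpoint. Its value is at most $\Phi^*+e(r)$, while all values are at least $\Phi^*-e(r)$. So it is never deleted.

One of the final midpoints is then within $O(1/(Ln))$ of $c^*$. By Lemma 2(ii), it induces the same partition as $c^*$. The cost of a partition about its centroids is determined by its counts and sums, so the algorithm returns an optimum.

Next we count stages. A surviving box of side $r$ contains a configuration of cost at most $\Phi^*+4e(r)$. Take $R=L^2r$ in Lemma 4, so that $\delta=Le(r)\ge4e(r)$. Every survivor lies in a good box of side $R$. Hence the expected number of survivors in each of the $O(\log n)$ rounds is $O(L^{2D})$. The first round has $L^{3D}$ boxes, and the final subdivision multiplies the count by $L^{2D}$. The expected total is $O(L^{4D})$. Irregular inputs contribute a negligible amount to all expectations, since the algorithm always stops in $\mathrm{poly}(n)$ time.

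It remains to bound the time for each of the three kinds of work.

*Filtering.* A hyperplane meets $O(2^{i(1-1/d)})$ cells at depth $i$ of the kd-tree. The leaves it meets lie in a slab of width $O(n^{-1/d})$. By (R1), a stage takes $O(n^{1-1/d}+L)$ time. All stages together take expected time $o(n)$.

*Minimizing the model.* We have
$$\int_Qh_yg=\sum_{j\ne l}\int_{V_j(z)\cap V_l(y)}\ell^y_{jl}\,g .$$
These polytopes are defined by $O(1)$ inequalities whose coefficients are polynomials in $y$. The signs of $O(1)$ polynomials of constant degree determine their face lattices, a triangulation of each, and the orientations of the simplices. On each sign class, the vertices are rational functions of $y$ of constant degree.

Pulling each integral back to the standard simplex shows that $\Psi_B$ is a rational function of degree $O(m)$ on each class. This calculation involves $D+d$ variables and takes $O(m^{O(D)})$ time.

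We now use the fact that the realizable sign patterns of $M$ polynomials of degree $\Delta\ge2$ in $p$ variables can be listed with $(M\Delta)^{O(p)}$ operations [6, Chapter 13]. It lets us test in $O(m^{O(D)})$ time whether $\Psi_B$ goes below a given threshold on $B$. Since $|\Psi_B|\le\mathrm{poly}(n)$ and $e(r)\ge1/n$, binary search finds $v(B)$ with $O(\log n)$ tests. The expected total is $O(n^{O(D/s)})$.

*Computing $g$.* Direct evaluation takes $O(nm^d)$ time, which is within the bound if $s\le4d$. If $s>4d$, divide $Q$ into $\Theta(\sqrt n)$ equal cubes. In $O(n)$ time, compute the moments of degree less than $8d$ of the points in each cube. Within each cube, replace $\varphi_\nu$ by its Taylor polynomial of degree $8d-1$.

We have $\|\varphi_\nu\|_\infty=O(m^{d/2})$. By Markov's inequality for polynomials, the error per point is
$$O\big(m^{d/2}(m^2n^{-1/(2d)})^{8d}\big)=O(m^{d/2}/n^2).$$
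So $g$ is obtained with uniform error $O(m^{2d}/n)\le1$, in time $O(n+\sqrt n\,m^{d+1})=O(n)$. □

The chance of error can be removed at a price whose exponent does not depend on $k$.

**Corollary 1** *There is an algorithm that returns an optimum on every input in $Q^n$, and whose expected time under the assumptions of Theorem 1 is $O(n^{O(d^2+kd/s)})$.*

**Proof:** A violation of regularity is described by $O(d^2)$ real parameters. The data points in the slab or simplex are determined by the signs of $O(n)$ polynomials of constant degree. Up to orientation, the integral of $g$ is a polynomial of degree $O(m)$ in the vertices. So regularity can be tested in time $O(n^{O(d^2)})$ by listing sign patterns. Run the search algorithm if the test succeeds, and the algorithm of [15] otherwise. □

## 4 A Lower Bound

In this section we show that the dependence on $kd/s$ cannot be avoided unless cliques can be found much faster than is now known.

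**Theorem 2** *Let $k,d\ge4$ and $s\ge1$, and put $q=(\lfloor k/2\rfloor-1)(d-3)\ge kd/20$. There is a constant $\Lambda_0=\Lambda_0(k,d,s)$ with the following property. Suppose an algorithm, given $n$ independent samples from any one $(s,\Lambda_0)$-smooth density, runs in expected time $O(n^\alpha)$, where $\alpha\ge1$. Suppose that with probability at least $2/3$ it returns centers of cost at most $\Phi^*+\sqrt n$. Then $q$-cliques in $N$-vertex graphs can be detected by a randomized algorithm in time $O(N^{436(s+d)\alpha})$.*

The reduction runs on a real RAM with uniform random numbers. If the clustering algorithm runs on a word RAM and reads $O(\log n)$ bits of each coordinate, then the samples can be generated with $O(\log n)$-bit arithmetic, and the clique algorithm runs on a word RAM too.

The closest earlier result is the worst-case reduction of Bai, Fomin and Xu [5]. Simply blurring a hard point set does not prove Theorem 2, because the resulting density and its derivatives grow with the size of the instance. We give the hard points a very small total mass. The rest of the mass forms a background whose optimal centers can move freely in $\Omega(kd)$ directions.

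The notation in this section is local to it. Hidden constants may depend on $k,d,s$, and $N$ is sufficiently large.

### 4.1 The Background

Let $Z\in\mathbf R^d$ have density proportional to $(1-|z|^2)_+^{s+(d+1)/2}$. This density is in $C^s(\mathbf R^d)$. The first coordinate $Z_1$ has density $b(1-t^2)^\nu$ on $[-1,1]$, where $\nu=s+d$ and $b$ is a constant. Put $\rho_0=\mathbf E|Z_1|$.

**Lemma 5** *Let $\mathcal E$ be an event of probability $p>0$, and define $t\in[-1,1]$ by $\Pr(Z_1>t)=p$. Then*
$$p\,\big|\mathbf E[Z\mid\mathcal E]\big|^2\le\rho_0^2(1-p)(1-t^2).$$

**Proof:** Among events of a given probability, a halfspace maximizes the first moment in a given direction. Hence
$$|\mathbf E[Z\mathbf 1_{\mathcal E}]|\le\mathbf E[Z_1\mathbf 1_{Z_1>t}]=\tfrac12\rho_0(1-t^2)^{\nu+1}.$$
It suffices to show that $4p(1-p)\ge(1-t^2)^{2\nu+1}$. By symmetry we may take $t\ge0$. The difference of the two sides is
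$$1-\Pr(|Z_1|\le t)^2-(1-t^2)^{2\nu+1}.$$
It vanishes at $t=0$ and $t=1$, and its derivative is
$$2t(1-t^2)^{2\nu}\Big[2\nu+1-4b^2\int_0^1\Big(\frac{1-t^2z^2}{1-t^2}\Big)^{\nu}dz\Big].$$
The bracket decreases with $t$. So the difference first rises and then falls, and it is nonnegative. □

Write $\mathbf R^d=\mathbf R^3\times\mathbf R^{d-3}$, and let $J=\lfloor k/2\rfloor-1$. Let $p_j\in\mathbf R^3$ be the point $(t,t^2,t^3)$ with $t=j+1$. Put
$$v=(0,-1,0),\qquad\rho=\rho_0/k,\qquad o_j=p_j-\rho v.$$
Let $E$ be the span of $v$ and $\mathbf R^{d-3}$. Let $M$ be the linear map that fixes $E$ and halves vectors in $E^\perp$.

For $0\le j\le J$, *component $j$* is the distribution of $o_j+MZ/k$. If $k$ is odd, there is also an *extra component*, the distribution of $o_{J+1}+Z/(2k)$. The *background* is the equal mixture of these $K=\lceil k/2\rceil$ components. Let $F_0(c)$ be its expected squared distance to the nearest center of $c$.

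Let $\mathcal M$ be the set of configurations that have, for each $0\le j\le J$, two centers
$$o_j\pm\Big(y_j+\sqrt{\rho^2-|y_j|^2}\;v\Big),\qquad y_j\in\mathbf R^{d-3},\quad|y_j|\le\rho,$$
together with the center $o_{J+1}$ if $k$ is odd. The center with the plus sign is the *leading center* of component $j$.

**Lemma 6** *Every configuration in $\mathcal M$ minimizes $F_0$. If $\xi$ is sufficiently small and $F_0(c)\le\min F_0+\xi$, then $c$ is within $O(\sqrt\xi)$ of $\mathcal M$, after reordering its centers.*

**Proof:** Placing a center at each $o_j$ shows that $\min F_0\le1/k^2$. So we may assume $F_0(c)\le2/k^2$. Each component then has a point within $\sqrt{2k}/k$ of a center. Every center serving component $j$ is therefore within $(\sqrt{2k}+3)/k<2$ of $o_j$. The points $o_j$ are more than 7 apart, so no center serves two components.

Suppose that $k'$ centers serve positive mass. For such a center $c_i$, let $o$ be the mean of its component, let $p$ be the fraction of that component it serves, and let $o+\mu$ be the centroid of that part. The sum of $1-p$ over these centers is $k'-K$. Decomposing the variance gives
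$$KF_0(c)=\text{const}+\rho^2(k-k')+\sum\big(\rho^2(1-p)-p|\mu|^2\big)+\sum p\,|c_i-o-\mu|^2 . \tag{7}$$

Let $\mu^\perp$ be the projection of $\mu$ on $E^\perp$. Since $|M^{-1}\mu|^2=|\mu|^2+3|\mu^\perp|^2$, Lemma 5 gives, in components $0,\dots,J$,
$$\rho^2(1-p)-p|\mu|^2\ge\rho^2(1-p)t^2+3p|\mu^\perp|^2,\qquad |t|\ge|p-\tfrac12|/b .$$
In the extra component the left side is at least $\frac34\rho^2(1-p)$. So all nonconstant terms of (7) are nonnegative. They vanish on $\mathcal M$, which proves the first assertion.

Under the second hypothesis, each of these terms is $O(\xi)$. Then $k'=k$, the extra component has one center, and every $p$ exceeds $1/3$. Each of the components $0,\dots,J$ thus has at most two centers, and hence exactly two. For these centers, the quantities $p-\frac12$, $|\mu^\perp|$, $|\mu|-\rho$ and $|c_i-o-\mu|$ are all $O(\sqrt\xi)$. The two vectors $p\mu$ of a component sum to zero. The center of the extra component has $\mu=0$. The second assertion follows. □

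It is classical that the Voronoi cells of points on the moment curve are pairwise adjacent (see [10]). We need a slightly stronger statement.

**Lemma 7** *For $j<l$ there is a point $x_{jl}\in\mathbf R^3$ that is equidistant from $p_j$ and $p_l$. It is strictly farther from every other $p_i$, and from all the points $p_i-\rho v$ and $p_i-2\rho v$.*

**Proof:** Subtract from $t^6+t^4$ the cubic that matches its values and first derivatives at $j+1$ and $l+1$, and call the result $\pi(t)$. The fourth derivative of $t^6+t^4$ is positive. By the Hermite remainder formula, $\pi$ is positive except at its two double roots.

The squared distance from $x$ to $(t,t^2,t^3)$ is
$$t^6+t^4-2x_3t^3+(1-2x_2)t^2-2x_1t+|x|^2 .$$
Choose $x=x_{jl}$ so that this differs from $\pi(t)$ by a constant. This settles the claims about the points $p_i$.

Counted with multiplicity, $\pi$ has four positive roots. Descartes' rule of signs forces $1-2x_2>0$. Hence $(x-p_i)\cdot v=(i+1)^2-x_2>0$ for all $i$, and moving $p_i$ in the direction $-v$ takes it farther from $x$. □

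### 4.2 Encoding a Graph

Let $G$ be a graph on $\{1,\dots,N\}$. We express the existence of a clique through piecewise linear functions of a few linear forms. Encodings of this kind, based on Sidon sets, have been used for zonotope and neural network problems [12].

Give vertex $i$ the *code* $i+3Ni^2$. A nonzero difference of two codes determines both vertices: its residue modulo $3N$ gives $i-i'$, and the remainder gives $i^2-i'^2$. Put $P=10N^3$, which is more than twice the largest code.

Let $\mathcal A\subset\mathbf R^{d-3}$ consist of the standard basis vectors $e_i$ and all vectors $e_i\pm Pe_{i'}$ with $i\ne i'$. Then
$$\sum_{a\in\mathcal A}(a\cdot u)^2=\tau|u|^2,\qquad\tau=1+2(d-4)(1+P^2).$$

Consider integer vectors $\hat u_1,\dots,\hat u_J\in\mathbf Z^{d-3}$, which have $q$ entries in all, and set $\hat u_0=0$. For each $0\le j<l\le J$ and $a\in\mathcal A$ there is a *test*, which requires that
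$$a\cdot(\hat u_l-\hat u_j)\in T_{jla}.$$
The left side involves at most four of the $q$ entries. The set $T_{jla}$ consists of the values it takes when those entries are codes of pairwise adjacent vertices. All these values are less than $P^2$ in absolute value.

The vectors pass all tests if and only if their entries are the codes of a $q$-clique. One direction is immediate. For the other, the tests $(0,l,e_i)$ force all entries to be codes. The value of a passed test determines the differences in the one or two coordinates involved, and hence all of its vertices. Any two entries occur together in some test, so their vertices are adjacent.

For a test with set $T$, define
$$\psi(t)=\min\big\{\mathrm{dist}(t,T)^2,\ (|t|-P^2)^2+1\big\}.$$
Then $t^2-\psi(t)$ is the maximum of the affine functions $2zt-z^2$, for $z\in T$, and $\pm2P^2t-P^4-1$. It is convex and piecewise linear, with extreme slopes $\pm2P^2$. Hence
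$$t^2-\psi(t)=\text{const}+\sum_iw_i|t-t_i|,\qquad w_i>0,\quad\sum_iw_i=2P^2,\quad|t_i|\le P^2+1. \tag{8}$$

Put $\eta=P^{-12}$. We create two kinds of weighted points.

- For $0\le j\le J$, there is an *anchor* at $p_j$, of weight $(J+1)\tau/\eta^2$.
- For each test $(j,l,a)$, each index $i$ in (8), and each sign $\sigma=\pm1$, there is a *boundary point* $(x',\sigma a/(2P))$ of weight $Pw_i/\eta$. Here $x'$ is obtained by moving $x_{jl}$ parallel to $p_l-p_j$ until
$$|x'-p_j|^2-|x'-p_l|^2=-\sigma\eta t_i/P.$$

The displacement $|x'-x_{jl}|$ is $O(\eta P)$. The boundary points have total weight $O(P^3/\eta)$, and all points together have weight $W=O(P^{26})$.

Let $\Gamma(c)$ be the weighted $k$-means cost of these points. On $\mathcal M$ we write $y_j=\eta u_j$, and regard $\Gamma$ as a function of $u=(u_0,\dots,u_J)$.

**Lemma 8** *If $\Gamma(u)\le\Gamma(0)+1$, then $\|u\|=O(P^3)$. There is a number $\Gamma_0$ such that, whenever $\|u\|=O(P^3)$,*
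$$\Gamma(u)=\Gamma_0+\tau\Big|\sum_ju_j\Big|^2+\sum_{j<l}\sum_{a\in\mathcal A}\psi_{jla}\big(a\cdot(u_l-u_j)\big)+O(P^{-3}).$$

**Proof:** The anchor $p_j$ is served by the leading center of component $j$. Its squared distance to that center is
$$|y_j|^2+\Big(\rho-\sqrt{\rho^2-|y_j|^2}\Big)^2=|y_j|^2+O(|y_j|^4),$$
and this lies between $|y_j|^2$ and $2|y_j|^2$. Thus the anchors cost at least $\|u\|^2$, and they cost nothing at $u=0$. Each center is within $\sqrt2\,\eta\|u\|$ of its position at $u=0$, so the cost of the boundary points changes by $O(P^3\|u\|)$. This proves the first assertion.

Now let $\|u\|=O(P^3)$. The anchors cost $(J+1)\tau\sum_j|u_j|^2+O(P^{-10})$.

By Lemma 7, a boundary point of the test $(j,l,a)$ is served by the leading center of component $j$ or $l$. Its squared distance to the former is
$$|x'-p_j|^2+\frac{|a|^2}{4P^2}-\frac{\sigma\eta}{P}\,a\cdot u_j+O(\eta^2\|u\|^2),$$
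and similarly for the latter. Write the minimum of the two as their average minus half their absolute difference. The linear terms of the averages cancel between $\sigma=1$ and $\sigma=-1$. After weighting, these two points contribute
$$\text{const}-w_i\,|a\cdot(u_l-u_j)-t_i|+O(Pw_i\eta\|u\|^2).$$
The errors sum to $O(P^9\eta)=O(P^{-3})$. To finish, apply (8) and the identity
$$(J+1)\sum_j|u_j|^2-\sum_{j<l}|u_l-u_j|^2=\Big|\sum_ju_j\Big|^2 .\qquad\square$$

### 4.3 The Reduction

**Proof of Theorem 2:** Put
$$\zeta=P^{-29},\qquad\epsilon=\zeta^{s+d},\qquad n=\epsilon^{-5}=O(N^{435(s+d)}).$$
Draw each sample from the background with probability $1-\epsilon$. Otherwise choose a weighted point with probability proportional to its weight, and add an independent copy of $\zeta Z$.

The derivatives of order at most $s$ of the second part of this mixture are $O(\epsilon\zeta^{-d-s})=O(1)$. The whole distribution is supported in a cube of constant size. After scaling this cube to $Q$, its density is $(s,\Lambda_0)$-smooth for a constant $\Lambda_0$ that does not depend on $G$. Since $Z$ can be generated by rejection, the samples take $O(n\log n)$ expected time to produce.

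Run the clustering algorithm and undo the scaling. Project its centers onto the cube, which cannot increase their cost, and call the result $c$. Assume that $G$ has a $q$-clique and that the algorithm succeeds. We show how to read a clique from $c$.

The expected cost per sample is $F=(1-\epsilon)F_0+\epsilon F_1$, where $F_1=\Gamma/W+O(\zeta)$. By Hoeffding's inequality on a $(1/n)$-net of configurations, with probability $1-o(1)$,
$$\sup|\Phi/n-F|=O\big(\sqrt{(\log n)/n}\big)=O(\epsilon^2).$$
Take the code vectors $\hat u_0,\dots,\hat u_J$ of a clique and subtract their mean from each. Let $c^\circ\in\mathcal M$ be the configuration with these parameters. By Lemma 8, $\Gamma(c^\circ)=\Gamma_0+O(P^{-3})$.

We have $F(c)\le F(c^\circ)+O(\epsilon^2)$. Since $c^\circ$ minimizes $F_0$ and $F_1$ is bounded,
$$F_0(c)\le\min F_0+O(\epsilon),\qquad F_1(c)\le F_1(c^\circ)+O(\epsilon).$$
By Lemma 6, $c$ is within $O(\sqrt\epsilon)=O(\zeta)$ of a configuration in $\mathcal M$. Let $u$ be its parameter. As $\Gamma$ is $O(W)$-Lipschitz,
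$$\Gamma(u)\le\Gamma(c^\circ)+O(W\zeta)=\Gamma_0+O(P^{-3}).$$
Lemma 8 gives $\Gamma(0)\ge\Gamma_0-O(P^{-3})$, so both parts of that lemma apply to $u$. It follows that every $\psi$-term is $O(P^{-3})$. That is, each $a\cdot(u_l-u_j)$ is within $O(P^{-3/2})$ of $T_{jla}$.

In particular, each $u_l-u_0$ is within $O(P^{-3/2})$ of an integer vector. Rounding to these vectors changes the test values by $O(P^{-1/2})$. The new values are integers, so all tests are passed, and the vectors encode a clique.

The same vectors can be computed from $c$. For each $j$, take the center nearest to $p_j$, and divide its last $d-3$ coordinates by $\eta$. This gives $u_j$ with error $O(\zeta/\eta)=o(1)$. Round the differences, and accept if they encode a clique of $G$.

The procedure never accepts a graph that has no $q$-clique. If we stop it at a large constant multiple of its expected running time, it still accepts every other graph with probability at least $1/2$. It takes time $O(n^\alpha\log n)$. □

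The *Clique Hypothesis* asserts that there is a $\gamma>0$ such that, for every $q\ge2$, no randomized algorithm in our model detects $q$-cliques in time $O(N^{\gamma q})$. This is a randomized, fixed-$q$ form of the assumption used in [5].

Let $\alpha(k,d,s)$ be the infimum of the exponents $\alpha\ge1$ with the following property: for every $\Lambda$, some algorithm solves $k$-means exactly on independent $(s,\Lambda)$-smooth data, with probability at least $2/3$ and in expected time $O(n^\alpha)$.

**Corollary 2** *Assume the Clique Hypothesis. For $k,d\ge4$ and $s\ge1$,*
$$\Omega\Big(1+\frac{kd}{s+d}\Big)\le\alpha(k,d,s)\le O\Big(1+\frac{kd}{s}\Big),$$
*with constants independent of $k,d,s$. In particular, $\alpha(k,d,s)=\Theta(1+kd/s)$ when $s\ge d$.*

**Proof:** The upper bound is Theorem 1. If $q\ge2$, then Theorem 2 gives $436(s+d)\alpha\ge\gamma q\ge\gamma kd/20$. If $q=1$, then $kd\le20$, and $\alpha\ge1$ suffices. □

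## 5 Concluding Remarks

We have given a data sensitive analysis of exact $k$-means in which smoothness takes the place of cluster separation. For fixed $k$ and $d$, polylogarithmically many filtering stages, guided by a polynomial density estimate, find the global optimum with high probability. The expensive part is choosing where to run them, and this takes time $n^{O(kd/s)}$. Under the Clique Hypothesis, no method has an exponent of smaller order than $1+kd/s$ when $k,d\ge4$ and $s\ge d$. The hard distributions differ from one fixed background in only an $n^{-1/5}$ fraction of their mass.

Several cases remain open. The lower bound does not cover $k\le3$ or $d\le3$. For $s<d$, the exponent is only known to lie between orders $k$ and $kd/s$. We also do not know whether the term $d^2$ in Corollary 1 is needed by algorithms that never err. On the practical side, it would be useful to learn whether the local model $\Psi_B$, minimized by ordinary numerical methods, helps Lloyd's algorithm on poorly separated data.

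## References

[1] P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor, and E. Welzl. Clustering under perturbation stability in near-linear time. arXiv:2009.14358, 2020.

[2] K. Alsabti, S. Ranka, and V. Singh. An efficient $k$-means clustering algorithm. In *First Workshop on High Performance Data Mining*, 1998.

[3] D. Arthur, B. Manthey, and H. Röglin. $k$-means has polynomial smoothed complexity. arXiv:0904.1113, 2009.

[4] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045, 2014.

[5] T. Bai, F. Fomin, and X. Xu. Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

[6] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[7] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

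[8] S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

[9] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[10] J. Erickson and S. Kim. Arbitrarily large neighborly families of congruent symmetric convex 3-polytopes. In *Discrete Geometry*, Marcel Dekker, 2003.

[11] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. arXiv:1807.05443, 2018.

[12] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. Preprint, 2025.

[13] J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. In *Advances in Neural Information Processing Systems*, 2018.

[14] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *ACM Symposium on Theory of Computing*, pages 291–300, 2004.

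[15] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *ACM Symposium on Computational Geometry*, pages 332–339, 1994.

[16] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. Piatko, R. Silverman, and A. Y. Wu. An efficient $k$-means clustering algorithm: analysis and implementation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24:881–892, 2002.

[17] D. Pelleg and A. Moore. Accelerating exact $k$-means algorithms with geometric reasoning. In *ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, pages 277–281, 1999.

[18] D. Pollard. A central limit theorem for $k$-means clustering. *Annals of Probability*, 10:919–926, 1982.

[19] M. Ryner, J. Kronqvist, and J. Karlsson. A cutting plane algorithm for globally solving low dimensional $k$-means clustering problems. arXiv:2402.13595, 2024.

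[20] M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. In *International Conference on Artificial Intelligence and Statistics*, 2010.

[21] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
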